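# THE EXACT KANTOROVICH-TYPE BOUND FOR LINEAR CONVERGENCE ON STABLE EQUATIONS WITH A NON-DIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equation $F(x)+G(x)=0$ in Banach spaces. The derivative $F'$ is Lipschitz with center-Lipschitz constant $l_0$, the term $G$ is Lipschitz with constant $l_1$, the inverse of $F+G$ is Lipschitz with constant $1/m$, and the initial residual is at most $\eta$, all in affine invariant form. If the domain contains an explicit ball, we show that a Newton-type method with memory converges linearly whenever $l_1<m$ or
$$2l_0\eta<2m(1+m-l_1)_++(1-m-l_1)_+^2 .$$
For $l_1>m$ this bound cannot be raised for any method that uses local information on $G$, including derivatives. Arbitrarily close above the bound there is a family of equations in $\ell_2$, satisfying all the other hypotheses, such that every such method has error at least $n^{-p}$ for all large $n$ on almost every member of the family.

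*2020 Mathematics Subject Classification.* 65J15, 47J25, 49M15, 65Y20.

*Key words and phrases.* Banach space, non-differentiable operator, semilocal convergence, center-Lipschitz condition, Newton-type method, optimal convergence condition.

## 1. Introduction

This paper asks how good a starting point $x_0$ must be if the equation
$$H(x):=F(x)+G(x)=0 \tag{1.1}$$
is to be solved by iteration at a linear rate. The operators act from an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and only $F$ is assumed to be Fréchet-differentiable. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls, and $u_+=\max\{u,0\}$.

The usual tool is the Newton-type method
$$x_{n+1}=x_n-F'(x_n)^{-1}H(x_n). \tag{1.2}$$
It is studied under the assumptions that $\Gamma=F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ and that, for all $x,x'\in\mathcal D$,
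$$\|\Gamma H(x_0)\|\le\eta, \tag{1.3}$$
$$\|\Gamma(F'(x)-F'(x'))\|\le l\,\|x-x'\|, \tag{1.4}$$
$$\|\Gamma(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|, \tag{1.5}$$
$$\|\Gamma(G(x)-G(x'))\|\le l_1\|x-x'\|, \tag{1.6}$$
where $0<l_0\le l$. Zabrejko and Nguen [16] proved convergence when $l_1<1$, $2l\eta\le(1-l_1)^2$, and $\mathcal D$ contains a suitable ball; see also [4], [14]. If the derivative is frozen at $x_0$, then $l_0$ may replace $l$. Argyros [1] pointed out that the known conditions are not optimal, and sought weaker ones by means of (1.5) and decreasing majorizing sequences.

When $2l_0\eta>(1-l_1)^2$, assumptions (1.3)–(1.6) do not even imply that a solution exists (Example 4.2). To go further one needs information on the whole operator. We add the standard stability requirement
$$\|\Gamma(H(x)-H(x'))\|\ge m\,\|x-x'\|\qquad(x,x'\in\mathcal D), \tag{1.7}$$
with $m>0$. For $G=0$, and a large enough domain, (1.7) removes every restriction on $\eta$, because damped Newton methods then converge. We determine how much of this survives when $G\neq0$. Put
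$$\mu(r)=\max\{m,\;1-l_1-l_0r\},\qquad \psi(r)=\int_0^r\mu(s)\,ds,\qquad t^\star=\psi^{-1}(\eta).$$
If $l_1<m$, let $r^\star=\eta^\star=\infty$. If $l_1\ge m$, let
$$r^\star=\frac{(1+m-l_1)_+}{l_0},\qquad \eta^\star=\psi(r^\star)=\frac{2m(1+m-l_1)_++(1-m-l_1)_+^2}{2l_0}. \tag{1.8}$$

We prove two results.

1. Suppose that (1.3)–(1.7) hold, that $\mathcal D\supseteq U(x_0,R)$ for some $R>t^\star$, and that $\eta<\eta^\star$. Then a solution exists, and an explicit method converges to it linearly (Theorem 2.2). The method averages earlier Newton-type steps taken with dyadic delays. It needs no derivative of $G$, and it allows $l_1>1$.

2. Suppose that $l_1>m$. Then $\eta^\star$ cannot be replaced by a larger number for any method that uses local information on $G$ (Theorem 3.3). The counterexamples are equations in $\ell_2$ that have a unique solution and are continuously differentiable everywhere else. On almost all of them the error of a given method is eventually at least $n^{-p}$.

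Thus, for $l_1\ne m$, (1.8) and the convention preceding it give the best bound on $\eta$ in this setting, and the bound does not involve $l$. One consequence is that for every $l_1\in(0,1)$, however small, the classical condition $2l_0\eta<(1-l_1)^2$ cannot be relaxed uniformly over stable equations (Corollary 4.1). We do not decide the borderline cases $\eta=\eta^\star$ and $l_1=m$, $\eta>\eta^\star$. Our results concern the best possible method, and do not describe the convergence region of (1.2) itself.

Several ingredients are known. Existence is obtained by the method of continuity and path lifting [13], under an inequality of the kind used by Hilding [6] and Campanato [2]. Gaponenko [5] used nested successive approximations along a parameter for monotone equations. The lower bound uses John's slowly turning rotations [9] and the device of revealing one coordinate per evaluation [12], [3]. Hinder and Jiang [7] convert finite lower bounds into asymptotic ones in Hilbert space for optimization problems.

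The closest negative results that we know are the following. Kummer [11] showed that Newton's method with generalized Jacobians can fail on a stable Lipschitz equation. Jang and Ryu [8] showed that higher derivatives do not accelerate the computation of fixed points. Yudin and Gasnikov [15] gave lower bounds for Gauss–Newton methods on smooth systems, and Kornowski, Padmanabhan and Shamir [10] for local methods in nonsmooth minimization. These works do not locate a semilocal threshold for (1.1).

## 2. Semilocal convergence analysis

We begin with a lemma on one cycle of the method. Let $b,m,\kappa>0$ satisfy
$$\gamma:=b+m-\kappa>0,$$
and set $\nu(t)=\max\{b-t\kappa,\ m-(1-t)\kappa\}$. The two entries of this maximum add up to $\gamma$, so $\nu\ge\gamma/2$. Define
$$t_0=0,\qquad t_{j+1}=\min\Big\{1,\ t_j+\frac{\nu(t_j)}{5\kappa}\Big\},\qquad \tau_j=t_{j+1}-t_j. \tag{2.1}$$
Let $J$ be the first index with $t_J=1$, and put $P=2^J$.

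Given an invertible operator $B$, a point $z$ and a right-hand side $y$, a *cycle* is the computation
$$u_0=z,\qquad u_{n+1}=\sum_{j=0}^{J-1}\tau_j\Big[u_{n(j)}-B^{-1}\big(H(u_{n(j)})-y\big)\Big]\qquad(0\le n<P), \tag{2.2}$$
where $n(j)=2^j\lfloor n/2^j\rfloor$. Each step requires one new value of $H$ and one linear solve. For $J=1$ and $y=0$ this is (1.2) with a frozen derivative.

**Lemma 2.1.** *Let $V\subseteq\mathcal X$, let $H:V\to\mathcal X$, and let $B\in\mathcal L(\mathcal X)$ be invertible with $\|B^{-1}\|\le1/b$. Assume that $K=H-B$ is $\kappa$-Lipschitz on $V$, and that $\|H(x)-H(x')\|\ge m\|x-x'\|$ on $V$. Let $z\in V$ and $\rho=\|H(z)-y\|$, and assume $\overline U(z,5\rho/\gamma)\subseteq V$.*

*Then the cycle (2.2) is well defined, stays in $\overline U(z,5\rho/\gamma)$, and satisfies*
$$\|H(u_P)-y\|\le\rho/4 .$$
*Moreover, $P\le4\big(2(b+m)/\gamma\big)^7$.*

*Proof.* Put $H_j=B+t_jK=H-(1-t_j)K$. The two representations give
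$$\|H_j(x)-H_j(x')\|\ge\nu(t_j)\|x-x'\|\qquad(x,x'\in V). \tag{2.3}$$
We define procedures $S_j(u,v)$ that approximately solve $H_j(x)=v$ starting from $u$. The procedure $S_0(u,v)$ returns $B^{-1}v$. The procedure $S_{j+1}(u,v)$ computes
$$u'=S_j\big(u,\,v-\tau_jK(u)\big),\qquad u''=S_j\big(u',\,v-\tau_jK(u')\big),$$
and returns $u''$.

The call $S_J(z,y)$ makes $P$ calls of $S_0$. Number them from $0$, and let the $n$-th lead from $u_n$ to $u_{n+1}$. It belongs to a call of $S_j$ that started at $u_{n(j)}$. Hence
$$Bu_{n+1}=y-\sum_{j=0}^{J-1}\tau_jK(u_{n(j)}).$$
Since $\sum_j\tau_j=1$, this is (2.2).

We prove the following by induction on $j$. If $\varrho=\|H_j(u)-v\|$ and $\overline U(u,5\varrho/\gamma)\subseteq V$, then all points produced by $S_j(u,v)$ lie in this ball, and the returned point has residual at most $\varrho/4$.

For $j=0$ the returned point is exact. If $\varrho>0$, then $V$ contains a ball, so (2.3) and linearity give $\|B^{-1}\|\le2/\gamma$. Thus the point lies in the required ball.

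Assume the statement for $j$, and let
$$\varrho=\|H_{j+1}(u)-v\|=\|H_j(u)-(v-\tau_jK(u))\|.$$
The induction hypothesis applies to the first call, and gives $\|H_j(u')-H_j(u)\|\le5\varrho/4$. By (2.3),
$$\|u'-u\|\le\frac{5\varrho}{4\nu(t_j)}\le\frac{5\varrho}{2\gamma}.$$
Using $\tau_j\kappa\le\nu(t_j)/5$, we obtain
$$\|H_{j+1}(u')-v\|\le\frac\varrho4+\tau_j\kappa\|u'-u\|\le\frac\varrho2 .$$
The ball needed for the second call is therefore contained in $\overline U(u',5\varrho/(2\gamma))\subseteq\overline U(u,5\varrho/\gamma)$. The same argument shows that the second call halves the residual again. This completes the induction, and the case $j=J$ is the first assertion.

It remains to count the indices $j<J$. As long as $b-t_j\kappa\ge\gamma/2$, each step of (2.1) other than the last multiplies this number by $4/5$. Afterwards each such step multiplies $m-(1-t_j)\kappa\in(\gamma/2,m]$ by $6/5$. With $Q=2(b+m)/\gamma$ we get $J\le2+\log_{5/4}Q+\log_{6/5}Q$, and so $2^J\le4Q^7$. $\square$

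We can now state the convergence theorem.

**Theorem 2.2.** *Assume (1.3)–(1.7), that $U(x_0,R)\subseteq\mathcal D$ for some $R>t^\star$, and that*
$$\eta<\eta^\star. \tag{2.4}$$
*Decrease $R$, if necessary, so that $t^\star<R<r^\star$. Set*
$$b=\begin{cases}m-l_1,&l_1<m,\\ 1-l_0R,&l_1\ge m,\end{cases}\qquad \gamma=\frac{b+m-l_1}{2},\qquad\kappa=l_1+\gamma,$$
$$s=\min\Big\{\frac\gamma l,\frac{R-t^\star}3\Big\},\qquad\Delta=s\min\Big\{m,\frac\gamma{10}\Big\},\qquad M=\max\{1,\lceil\eta/\Delta\rceil\},$$
*and $y_i=(1-i/M)_+H(x_0)$. For $i=0,1,\dots$, let $x_{iP},\dots,x_{(i+1)P}$ be the cycle (2.2) with*
$$z=x_{iP},\qquad B=F'(x_{iP}),\qquad y=y_{i+1}.$$

*Then equation (1.1) has a solution $x^\star\in\overline U(x_0,t^\star)$, which is unique in $\mathcal D$. The sequence $\{x_n\}$ is well defined, stays in $U(x_0,R)$, and satisfies*
$$\|x_n-x^\star\|\le2s\cdot4^{\,M-\lfloor n/P\rfloor}\qquad(n\ge MP). \tag{2.5}$$

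*Proof.* The method is unchanged if $F$ and $G$ are multiplied by $\Gamma$. So we may assume $\mathcal Y=\mathcal X$ and $F'(x_0)=I$. Condition (2.4) means $t^\star<r^\star$. If $l_1\ge m$, then $R<r^\star$ gives $b>l_1-m\ge0$. Hence $b>0$ and $\gamma=b+m-\kappa>0$ in both cases.

*Step 1: the lemma applies near every $z\in U(x_0,R)$.* We claim that $F'(z)$ is invertible with $\|F'(z)^{-1}\|\le1/b$. For $l_1\ge m$ this follows from (1.5) and the Banach lemma on invertible operators.

For $l_1<m$, conditions (1.6) and (1.7) give $\|F(x)-F(x')\|\ge b\|x-x'\|$. Thus $\|F'(x)h\|\ge b\|h\|$ throughout $\mathcal D$. The Banach lemma now carries invertibility from $x_0$ to $z$ in steps shorter than $b/l$.

By (1.4) and (1.6), the operator $H-F'(z)$ is $\kappa$-Lipschitz on every ball $\overline U(z,s')\subseteq U(x_0,R)$ with $s'\le\gamma/l$. So Lemma 2.1 applies on such a ball, with $B=F'(z)$.

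*Step 2: existence.* Take such a ball and a point $y$ with $\|H(z)-y\|\le\gamma s'/10$. Repeat the cycle with the same $B$ and $y$. The total displacement is at most $\frac{s'}2(1+\frac14+\frac1{16}+\cdots)<s'$, and the iterates converge to a solution of $H(x)=y$. Therefore $W=H(U(x_0,R))$ is open. By (1.7), the inverse $H^{-1}:W\to U(x_0,R)$ is Lipschitz.

Let $y(\lambda)=(1-\lambda)H(x_0)$. Let $\bar\lambda$ be the supremum of those $\lambda\le1$ for which $y([0,\lambda])\subseteq W$. For $\lambda<\bar\lambda$ put
$$x(\lambda)=H^{-1}(y(\lambda)),\qquad r(\lambda)=\|x(\lambda)-x_0\|.$$
Both functions are Lipschitz. On a ball $\overline U(x_0,r)$ with $r<R$, the operator $H-I$ is $(l_1+l_0r)$-Lipschitz. Together with (1.7), this gives
$$\|H(x)-H(x')\|\ge\mu(r)\|x-x'\|$$
on that ball. It follows that $\mu(r(\lambda))\,|r'(\lambda)|\le\eta$ almost everywhere. Integration yields $\psi(r(\lambda))\le\eta$, that is, $r(\lambda)\le t^\star$.

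As $\lambda\to\bar\lambda$, the points $x(\lambda)$ converge to a point of $\overline U(x_0,t^\star)$. So $y(\bar\lambda)\in W$, and the openness of $W$ forces $\bar\lambda=1$. Thus every $y_i$ has a preimage in $\overline U(x_0,t^\star)$. In particular $x^\star=H^{-1}(0)$ lies in this ball. Uniqueness follows from (1.7).

*Step 3: convergence.* Write $z_i=x_{iP}$. We show by induction that $z_i\in U(x_0,R)$ and $\|H(z_i)-y_i\|\le\Delta$. This is clear for $i=0$.

If it holds for $i$, then $\|z_i-H^{-1}(y_i)\|\le\Delta/m\le s$. Hence
$$\overline U(z_i,s)\subseteq\overline U(x_0,t^\star+2s)\subseteq U(x_0,R).$$
Also $\|H(z_i)-y_{i+1}\|\le2\Delta\le\gamma s/5$. By Lemma 2.1, the cycle stays in $\overline U(z_i,s)$ and $\|H(z_{i+1})-y_{i+1}\|\le\Delta/2$. This completes the induction.

For $i\ge M$ we have $y_i=0$, so the lemma gives $\|H(z_i)\|\le4^{M-i}\Delta$. Every point of the cycle starting at $z_i$ is then within
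$$\Big(\frac1m+\frac5\gamma\Big)4^{M-i}\Delta\le2s\cdot4^{M-i}$$
of $x^\star$. This proves (2.5). $\square$

**Remark 2.3.** The constants in (2.5) depend only on $\eta,l_0,l,l_1,m$ and $R$. In particular, they do not depend on the spaces or on their dimension. The method stores $O(J)$ vectors and evaluates $F'$ once per cycle.

## 3. Optimality of the convergence condition

The *germ* of an operator at $x$ is its restriction to an arbitrarily small neighborhood of $x$. It determines the value at $x$ and all classical, directional and generalized derivatives there.

By a *local method* for (1.1) we mean any rule that chooses $x_{n+1}\in\mathcal D$ from the germs of $G$ at $x_0,\dots,x_n$. The rule may use complete knowledge of $F$, of $\mathcal D$ and of the constants, and may perform any computation. Auxiliary points at which $G$ is examined count as iterates. The method of Theorem 2.2 is local, as are secant, quasi-Newton and generalized Newton methods. We also speak of local methods that examine an operator $\Psi$ in place of $G$.

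We work in the real space $\ell_2$ with orthonormal basis $e_0,e_1,\dots$. The first lemma gives a nearly isometric change of variables that is confined to a ball. Its main feature is that $2^J$ directions are concealed at a scale only $C^J$ times smaller than the radius of that ball.

**Lemma 3.1.** *Let $\varepsilon,\varepsilon'\in(0,1]$, $\rho>0$, and let $J\ge1$ be an integer. Put*
$$\Lambda=e^{\pi/\varepsilon},\qquad N=2^J,\qquad\sigma=\rho\Lambda^{-J}/2.$$
*There is $\delta\in(0,\sigma/4)$ such that to every orthonormal system $v_0,\dots,v_{N-1}$ there corresponds a $C^\infty$ diffeomorphism $\Phi$ of $\ell_2$ with the following properties.*

*(a) $\|\Phi(x)\|=\|x\|$ for all $x$, $\Phi(x)=x$ for $\|x\|\ge\rho$, and $\Phi(\sigma v_{N-1})=\sigma v_0$.*

*(b) The norms of $\Phi'(x)$ and $\Phi'(x)^{-1}$ are at most $(1+\varepsilon)e^{\varepsilon'}$. They are at most $e^{\varepsilon'}$ if $\|x\|\le2\sigma$.*

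*(c) For $0\le t\le N-2$ there is a map $\Phi^{[t]}$, determined by $v_0,\dots,v_{t+1}$, that coincides with $\Phi$ on the open set*
$$\{x:\ |\langle x,v_i\rangle|<\delta\ \text{ for } t<i<N\}.$$

*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $|\chi'|\le2$. Put
$$\Lambda'=e^{\pi J/\varepsilon'},\qquad d_j=\sigma(2\Lambda')^{j-J},\qquad\delta=d_0 .$$
For $1\le j\le J$ define
$$\alpha_j(r)=\chi\Big(\frac{\log(r/(2d_{j-1}))}{\log\Lambda'}\Big),\qquad\beta_j(r)=\chi\Big(\frac{\log(\rho\Lambda^{1-j}/r)}{\log\Lambda}\Big),$$
extended by continuity to $r=0$. Then $\alpha_j=0$ on $[0,2d_{j-1}]$ and $\alpha_j=1$ on $[d_j,\infty)$. Likewise $\beta_j=1$ on $[0,\rho\Lambda^{-j}]$ and $\beta_j=0$ on $[\rho\Lambda^{1-j},\infty)$. Moreover,
$$\tfrac\pi2\,r|\alpha_j'(r)|\le\varepsilon'/J,\qquad\tfrac\pi2\,r|\beta_j'(r)|\le\varepsilon. \tag{3.1}$$

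A *block of level $j$* is a set of indices $\{i,\dots,i+2^j-1\}\subseteq\{0,\dots,N-1\}$ with $i$ divisible by $2^j$. To each block of level $j\ge1$ we attach a rotation of the coordinates $(u,u')$ of $x$ along $v_i$ and $v_{i+2^{j-1}}$:
$$(u,u')\mapsto(u\cos\theta+u'\sin\theta,\ -u\sin\theta+u'\cos\theta),\qquad\theta=\tfrac\pi2\,\alpha_j\big(\sqrt{u^2+u'^2}\big)\,\beta_j(\|x\|).$$
The rotations of level $j$ act in mutually orthogonal planes. Let $\Phi_j$ perform all of them simultaneously, and let $\Phi=\Phi_J\circ\dots\circ\Phi_1$. The map $\Phi_j$ preserves $\|x\|$ and the radius in each of its planes. So it is a diffeomorphism, whose inverse is obtained by reversing the angles.

(a) The first two assertions are clear. At radius $\sigma$ all $\alpha_j$ and $\beta_j$ equal $1$. Hence $\Phi_j$ sends $\sigma v_{N-2^{j-1}}$ to $\sigma v_{N-2^j}$, which gives the third.

(b) Denote by $x_\Pi$ and $h_\Pi$ the projections of $x$ and $h$ onto a plane $\Pi$ of level $j$. Up to an orthogonal transformation, $\Phi_j'(x)h$ is $h$ plus a sum of vectors, one in each plane $\Pi$, of lengths at most
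$$\tfrac\pi2\|x_\Pi\|\Big(|\alpha_j'(\|x_\Pi\|)|\,\|h_\Pi\|+|\beta_j'(\|x\|)|\,\|h\|\Big).$$
By orthogonality and (3.1), $\|\Phi_j'(x)\|\le1+\varepsilon'/J+\varepsilon$, and the term $\varepsilon$ can be dropped if $\beta_j'(\|x\|)=0$. The same holds for $\Phi_j^{-1}$. For a given value of $\|x\|$, at most one $\beta_j'(\|x\|)$ is nonzero, and none is if $\|x\|\le2\sigma$. The chain rule gives (b).

(c) Define the *output* of a block of level $j$ with first index $i$ to be the $i$-th coordinate of $\Phi_j\circ\dots\circ\Phi_1(x)$. For $j=0$ it is the $i$-th coordinate of $x$. The inputs $u,u'$ of a rotation are the outputs of the two halves of its block. We claim:

> If $\beta_1(\|x\|)=\dots=\beta_j(\|x\|)=1$, and the coordinate of $x$ at the last index of a block of level $j$ has modulus less than $\delta$, then the output of the block has modulus at most $d_j$.

This is trivial for $j=0$. For $j\ge1$, induction applied to the second half of the block gives $|u'|\le d_{j-1}$. If $\sqrt{u^2+u'^2}\ge d_j$, then $\theta=\pi/2$ and the output is $u'$. Otherwise the modulus of the output is less than $d_j$. This proves the claim.

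Now let $x$ lie in the set described in (c). Consider a rotation of level $j$ whose second index $i+2^{j-1}$ exceeds $t+1$. The last indices of both halves of its block exceed $t$. If $\beta_j(\|x\|)=0$, then $\theta=0$. Otherwise $\beta_1(\|x\|)=\dots=\beta_{j-1}(\|x\|)=1$, and the claim gives $|u|,|u'|\le d_{j-1}$. So again $\theta=0$.

Deleting all these rotations therefore does not change $\Phi(x)$. The remaining ones involve only $v_0,\dots,v_{t+1}$, and they define $\Phi^{[t]}$. $\square$

Next we nest infinitely many of these maps, without accumulating distortion.

**Lemma 3.2.** *Let $\varepsilon\in(0,1]$, $L=(1+\varepsilon)e^\varepsilon$, $a\in\mathbb Re_0$ and $\rho_1,R>0$. Put $V=\overline U(a,3\rho_1/2)$. There are a number $p$, a probability space $\Omega$, and for each $w\in\Omega$ a map $\Psi_w:\ell_2\to\ell_2$ and a point $x_w^\star\in V$, with the following properties.*

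*(a) $L^{-1}\|x-x'\|\le\|\Psi_w(x)-\Psi_w(x')\|\le L\|x-x'\|$ for all $x,x'$.*

*(b) $\Psi_w$ maps $V$ into itself, is the identity outside $V$, is $C^\infty$ away from $x_w^\star$, and satisfies $\Psi_w(x_w^\star)=a$.*

*(c) For every local method that examines $\Psi_w$ at points $x_0=0,x_1,\ldots\in U(0,R)$, and for almost every $w$, we have $\|x_n-x_w^\star\|\ge n^{-p}$ for all sufficiently large $n$.*

*Proof. Construction.* At stage $k=1,2,\dots$ we use Lemma 3.1 with the parameters $\varepsilon$, $\varepsilon'_k=2^{-k}\varepsilon$, $J_k=2^k$ and $\rho_k$, where
$$\sigma_k=\rho_k\Lambda^{-J_k}/2,\qquad\rho_{k+1}=\sigma_k/4 .$$
The orthonormal system of stage $k$ consists of $v_0=e_0$ and the next $2^{J_k}-1$ unused terms of a sequence $w_1,w_2,\dots$. Let $k(i)$ be the stage that uses $w_i$, and let $\delta_i$ be the number $\delta$ of that stage. Denote by $\bar w_k$ the last vector of stage $k$.

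Split $\{e_1,e_2,\dots\}$ into disjoint finite sets $E_1,E_2,\dots$ with
$$|E_i|\ge i\,2^iR^2/\delta_i^2 .$$
Choose $w_i$ uniformly in $E_i$, independently for different $i$. This defines $\Omega$. We omit the subscript $w$ from now on.

Let $\Phi^{(k)}$ be the map of stage $k$. Put $a_1=a$ and
$$c_k=a_k-\sigma_ke_0,\qquad a_{k+1}=c_k+\sigma_k\bar w_k,\qquad\Psi_k(x)=c_k+\Phi^{(k)}(x-c_k).$$
Then $\Psi_k(a_{k+1})=a_k$. The map $\Psi_k$ preserves the ball $V_k=\overline U(c_k,\rho_k)$ and is the identity outside it. We have $V_1\subseteq V$ and
$$V_{k+1}\subseteq\overline U(a_{k+1},\tfrac38\sigma_k)\subseteq\overline U(c_k,2\sigma_k)\subseteq V_k. \tag{3.2}$$
These balls shrink to the point
$$x^\star=a+\sum_{k\ge1}\sigma_k(\bar w_k-e_0).$$

*Proof of (a) and (b).* Consider the diffeomorphism $\Theta_n=\Psi_1\circ\dots\circ\Psi_n$. It is the identity outside $V_1$. For $x\in V_1$, let $k\le n$ be the largest index with $x\in V_k$. The factors with index greater than $k$ are the identity near $x$. By (3.2), each factor $\Psi_j$ with $j<k$ is evaluated in $\overline U(c_j,2\sigma_j)$. Lemma 3.1(b) therefore bounds the norms of $\Theta_n'(x)$ and $\Theta_n'(x)^{-1}$ by
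$$(1+\varepsilon)\exp\Big(\sum_j\varepsilon_j'\Big)\le L .$$
Hence $\Theta_n$ and its inverse are $L$-Lipschitz.

Since $\|\Theta_n(x)-\Theta_{n-1}(x)\|\le2L\rho_n$, the maps $\Theta_n$ converge uniformly to a map $\Psi$ satisfying (a). Outside $V_{k+1}$ we have $\Psi=\Theta_k$. Also $\Theta_n(a_{n+1})=a$ and $a_n\to x^\star$. This gives (b).

*Local dependence on $w$.* Let $t\ge0$ and $k=k(t+1)$, and suppose that
$$|\langle x,w_i\rangle|<\delta_i\qquad\text{for all } i>t. \tag{3.3}$$
Then $\langle x,\bar w_k\rangle<\sigma_k/4$, whereas $\langle a_{k+1},\bar w_k\rangle=\langle x^\star,\bar w_k\rangle=\sigma_k$. Consequently $x\notin V_{k+1}$ by (3.2), and
$$\|x-x^\star\|\ge\tfrac34\sigma_{k(t+1)}. \tag{3.4}$$
So $\Psi=\Theta_k$ near $x$. The center $c_k$ is orthogonal to the vectors $w_i$ of stage $k$, so Lemma 3.1(c) applies to $x-c_k$. Let $\Psi^{[t]}$ be obtained from $\Theta_k$ by replacing $\Phi^{(k)}$ with its truncation whose last vector is $w_{t+1}$. This map is determined by $w_1,\dots,w_{t+1}$. We have shown that, under (3.3), $\Psi$ and $\Psi^{[t]}$ have the same germ at $x$.

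*Proof of (c).* Fix a local method and an integer $q\ge1$. Run the method, but answer its $n$-th point $\tilde x_n$ with the germ of $\Psi^{[q+n]}$. If the rule is undefined for some list of answers, let it return $0$. By induction, $\tilde x_n$ is a function of $w_1,\dots,w_{q+n}$.

The vector $\tilde x_n$ has at most $R^2/\delta_i^2$ coordinates of modulus at least $\delta_i$. For $i>q+n$ it is independent of $w_i$, and so
$$\mathbb P\big(|\langle\tilde x_n,w_i\rangle|\ge\delta_i\big)\le\frac{2^{-i}}i .$$
Let $\mathcal A_q$ be the event that $|\langle\tilde x_n,w_i\rangle|<\delta_i$ for all $n\ge0$ and all $i>q+n$. Each $i>q$ is paired with at most $i$ values of $n$. Hence $\mathbb P(\mathcal A_q)\ge1-2^{-q}$.

On $\mathcal A_q$, every $\tilde x_n$ satisfies (3.3) with $t=q+n$. All answers are then true germs of $\Psi$, so $\tilde x_n=x_n$ for every $n$. By (3.4),
$$\|x_n-x^\star\|\ge\tfrac34\sigma_{k(q+n+1)}\qquad(n\ge0).$$

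It remains to estimate $\sigma_k$. Since $J_1+\dots+J_k\le2J_k$ and $\Lambda>8$,
$$\sigma_k\ge\rho_1\,8^{-k}\Lambda^{-2J_k}\ge\rho_1\Lambda^{-3J_k}.$$
If $k=k(i)\ge2$, then $i\ge2^{J_{k-1}}=2^{J_k/2}$. Hence $\sigma_{k(i)}\ge\rho_1\,i^{-6\log_2\Lambda}$. So the conclusion of (c) holds on $\mathcal A_q$ with $p=1+6\log_2\Lambda$. The union of the events $\mathcal A_q$ has probability one. $\square$

We now insert this change of variables into an equation, just beyond distance $r^\star$ from the starting point.

**Theorem 3.3.** *Let $0<m<l_1$, $0<l_0\le l$ and $\zeta>0$. There exist numbers $\eta\in(\eta^\star,\eta^\star+\zeta)$, $R>t^\star$ and $p$, a quadratic operator $F$ on $\ell_2$, and a family of operators $G_w$ on $\mathcal D=U(0,R)$, indexed by a probability space, with the following properties.*

*(a) Every pair $F,G_w$ satisfies (1.3)–(1.7) with $x_0=0$. The equation $F(x)+G_w(x)=0$ has a unique solution $x_w^\star\in\mathcal D$, and $G_w$ is continuously differentiable on $\mathcal D\setminus\{x_w^\star\}$.*

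*(b) For every local method and almost every $w$,*
$$\|x_n-x_w^\star\|\ge n^{-p}\qquad\text{for all sufficiently large }n.$$

*Thus all hypotheses of Theorem 2.2 other than (2.4) hold, and no local method converges linearly on all these equations.*

*Proof. Parameters.* Put
$$b^\star=1-l_0r^\star=\min\{1,\ l_1-m\}>0 .$$
Choose $h>0$ with $10l_0h<b^\star$ and $10mh<\zeta$. Set $r=r^\star+9h$ and $R=r+h$, so that $l_0R<1$. Then choose $\varepsilon\in(0,1]$ so small that $L=(1+\varepsilon)e^\varepsilon$ satisfies
$$L\le2,\qquad Lm\le l_1,\qquad(L^2-1)m\le4l_0h,\qquad(L-1)r<h. \tag{3.5}$$
Let $m'=Lm$ and
$$\eta=\int_0^r\max\{m',\ 1-l_1-l_0s\}\,ds .$$
We have $\mu=m$ on $[r^\star,\infty)$. Therefore
$$\eta^\star<\psi(r)\le\eta\le\psi(r)+(L-1)mr<\psi(R)=\eta^\star+10mh .$$
This gives $\eta\in(\eta^\star,\eta^\star+\zeta)$ and $t^\star<R$.

*The differentiable term.* Write $x=(\xi,\hat x)$, where $\xi=\langle x,e_0\rangle$ and $\hat x\perp e_0$. Define
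$$F(x)=x-\frac{l_0}2\big(\xi^2-\|\hat x\|^2,\ 2\xi\hat x\big).$$
Then
$$F'(x)=(1-l_0\xi)I+l_0S(\hat x),\qquad S(\hat x)v=\langle\hat x,v\rangle e_0-\langle e_0,v\rangle\hat x .$$
The operator $S(\hat x)$ is skew-symmetric, depends linearly on $\hat x$, and has norm $\|\hat x\|$. Hence $F'(0)=I$ and $\|F'(x)-F'(x')\|=l_0\|x-x'\|$. This proves (1.4) and (1.5).

*An auxiliary equation.* Put $\omega=m'-1+l_0R$ and
$$G_0(x)=\big(g(\xi)-\eta,\ \omega\hat x\big),\qquad g(\xi)=\int_0^\xi\max\{-l_1,\ m'-1+l_0s\}\,ds .$$
We have $-l_1<m-b^\star\le\omega<m'\le l_1$. So $|g'|\le l_1$ on $(-R,R)$, and $G_0$ is $l_1$-Lipschitz on $\mathcal D$. The operator $H_0=F+G_0$ has derivative
$$H_0'(x)=\begin{pmatrix}\max\{m',\,1-l_1-l_0\xi\}&0\\0&\big(m'+l_0(R-\xi)\big)I\end{pmatrix}+l_0S(\hat x). \tag{3.6}$$
Thus $\langle H_0'(x)v,v\rangle\ge m'\|v\|^2$ on $\mathcal D$, and consequently
$$\|H_0(x)-H_0(x')\|\ge m'\|x-x'\|\qquad(x,x'\in\mathcal D).$$
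Moreover $\|H_0(0)\|=\eta$, and $H_0(a)=0$ for $a=re_0$.

*The non-differentiable term.* Apply Lemma 3.2 with this $a$ and $\rho_1=h/3$. The ball $V=\overline U(a,h/2)$ lies in $\mathcal D$ and does not contain $0$. Define
$$G_w=H_0\circ\Psi_w-F .$$
The operator $F+G_w=H_0\circ\Psi_w$ satisfies (1.3). It satisfies (1.7) with the constant $m'/L=m$, because $\Psi_w(\mathcal D)\subseteq\mathcal D$. It vanishes at $x_w^\star$, and it is continuously differentiable elsewhere.

It remains to check (1.6). On $V$ we have
$$\xi\ge r^\star+\tfrac{17}2h,\qquad R-\xi\le\tfrac32h,\qquad\|\hat x\|\le\tfrac12h .$$
There the maximum in (3.6) equals $m'$, and therefore
$$\|H_0'(x)\|\le m'+2l_0h,\qquad\|F'(x)\|\le b^\star-8l_0h .$$
Since $\Psi_w(V)\subseteq V$, the Lipschitz constant of $G_w$ on $V$ is at most
$$L(m'+2l_0h)+b^\star-8l_0h\le L^2m+(l_1-m)-4l_0h\le l_1 ,$$
by (3.5). Outside $V$ and on its boundary, $G_w=G_0$. Splitting a segment at its intersections with the boundary of $V$ gives (1.6) on all of $\mathcal D$. This proves (a).

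Finally, $F$ and $H_0$ do not depend on $w$, so the germ of $\Psi_w$ at a point determines the germ of $G_w$ there. Hence (b) follows from Lemma 3.2(c). $\square$

**Remark 3.4.** The family does not depend on the method. A randomized method becomes a local method once its random seed is fixed. If it is measurable and its seed is independent of $w$, then Fubini's theorem shows that (b) holds almost surely for it as well.

Infinite dimension is used to obtain single equations on which convergence is slow for all time. We make no such claim in a fixed finite dimension.

## 4. Special cases and applications

Formula (1.8) takes the following forms.

| Range of $l_1$ | $2l_0\eta^\star$ |
|---|---|
| $l_1<m$ | $\infty$ |
| $m\le l_1\le1-m$ | $(1-l_1)^2+3m^2$ |
| $\max\{m,1-m\}\le l_1\le1+m$ | $2m(1+m-l_1)$ |
| $l_1\ge1+m$ | $0$ |

The first row contains the case $G=0$. The third row shows that the familiar restriction $l_1<1$ is replaced by $l_1<1+m$. The second row, as $m\to0$, gives the following statement about the classical condition.

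**Corollary 4.1.** *Let $0<l_1<1$ and $0<l_0\le l$.*

*(a) Assume (1.3)–(1.6), $2l_0\eta<(1-l_1)^2$, and $U(x_0,(1-l_1)/l_0)\subseteq\mathcal D$. Then the hypotheses of Theorem 2.2 hold on a smaller ball, for some $m>0$.*

*(b) For every $c>(1-l_1)^2$ there are $m>0$ and a family of uniquely solvable equations in $\ell_2$, satisfying (1.3)–(1.7) with $2l_0\eta<c$, such that no local method converges linearly on all of them.*

*Proof.* (a) Choose $R<(1-l_1)/l_0$ with $(1-l_1)R-l_0R^2/2>\eta$. On $U(x_0,R)$, condition (1.7) holds with $m=1-l_1-l_0R$. For this $m$ we have $t^\star<R<r^\star$.

(b) Choose $0<m<\min\{l_1,1-l_1\}$ with $(1-l_1)^2+3m^2<c$, and apply Theorem 3.3 with small $\zeta$. $\square$

**Example 4.2.** Let $0\le l_1<1$. The scalar equation
$$x-\tfrac12l_0x^2-\eta-l_1|x|=0$$
satisfies (1.3)–(1.6) at $x_0=0$. It has no real solution if $2l_0\eta>(1-l_1)^2$.

In [1, Example 3.1] one has $F(x)=x^3-0.49$, $G(x)=0.1|x-1|$, $x_0=1$ and $\mathcal D=(0.49,1.51)$. The constants listed there are $\eta=0.17$, $l_0=2.51$, $l=3.02$ and $l_1=0.1$. Since $2l_0\eta=0.8534>0.81$, these four constants alone cannot guarantee that a solution exists.

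However, (1.7) holds with $m=0.2067<0.49^2-0.1/3$. Then $l_1<m$ and $t^\star<0.36<0.51$. So Theorem 2.2 applies with the same constants.

**Example 4.3.** Identify $\mathbb R^2$ with $\mathbb C$, and let $H(0)=0$ and
$$H(z)=ze^{i\theta(|z|)},\qquad\theta(r)=\frac{2\pi}3\sin\Big(\frac3{20\pi}\log r\Big).$$
Take $F(z)=z$ and $G=H-F$. For $z\ne0$, with $r=|z|$ and $\hat z=z/r$,
$$H'(z)v=e^{i\theta(r)}\big(v+i\hat z\,r\theta'(r)\langle\hat z,v\rangle\big),\qquad|r\theta'(r)|\le0.1 .$$
The inverse of $H$ has the same form with $-\theta$ in place of $\theta$. Thus (1.6) and (1.7) hold on the whole plane with
$$l_1=\sqrt3+0.1,\qquad m=1/1.1,$$
and $l_1<1+m$. Since $F$ is linear, $l_0=l$ may be taken arbitrarily small. So Theorem 2.2 gives linear convergence from every starting point.

No splitting and no norm makes the non-differentiable term a contraction perturbation near the solution $0$. Indeed, the limits of $H'(z)$ as $z\to0$ include the rotations by $\pm2\pi/3$, whose mean is $-I/2$. They also include two opposite shears, whose mean is $I$. Their convex hull therefore contains the zero matrix. Hence, for every invertible $B$ and every norm, $B^{-1}H-I$ has Lipschitz constant at least $1$ on every neighborhood of $0$.

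Method (1.2) with damping factors in $(0,1/2]$ fails here from every $z_0\neq0$. Each of its steps multiplies $|z|$ by at least $1/2$, and it increases $|z|$ wherever $|\theta(|z|)|\ge\pi/2$. The latter set contains annuli arbitrarily close to $0$ whose radii have ratio greater than $2$. The iterates cannot cross such an annulus inward.
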